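# A Short Convergence Proof for Incremental Value Iteration in Time-Aggregated Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of the theorem of Sun, Zhao, and Luh on incremental value iteration for finite ergodic Markov decision processes (MDPs). One averaging identity places the optimal cost and the cost of the greedy policy in a common interval. The location of this interval gives the published contraction factor, and its length gives an error bound smaller than the published one. Convergence of the inner loop is proved rather than quoted. As in the original proof, termination uses ergodicity of the embedded chains. This condition is shown to be necessary for termination with arbitrary costs and initial values, and not to follow from ergodicity of the original chains.**

***Index Terms*—Average cost, Markov decision processes (MDPs), time aggregation, value iteration.**

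## I. INTRODUCTION

In many Markov decision processes (MDPs) with the average cost criterion, decisions are made in only a small part of the state space. Time aggregation [3] exploits this by observing the process only on that part. The objective then becomes a ratio of two averages, as in MDPs with fractional costs [10]. Sun, Zhao, and Luh [13] handle the ratio by alternating value iteration with corrections to an estimate of the optimal cost. Their main result [13, Theorem 3] states that the error of the estimate contracts geometrically, that the algorithm stops, and that its output is nearly optimal. Later work approaches time aggregation through a transformed standard MDP [1] or a semi-Markov formulation [6].

The proof in [13], the only one known to me, has three layers. It first compares the optimal policies of the original MDP with those of a family of auxiliary MDPs, treating overestimates and underestimates separately. It then analyzes an idealized algorithm that solves each auxiliary MDP exactly. Finally, it perturbs that analysis, quoting from [9] both the error bounds and the convergence theorem for undiscounted value iteration.

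This note works directly with the vectors that the algorithm computes. Section II derives one interval estimate, which replaces the policy comparison, the idealized algorithm, and the quoted error bounds. The idea of averaging a residual against a stationary distribution is classical and underlies the bounds of Odoni [8] and Hastings [4]. Section III gives a short proof of the known convergence of the inner loop. Section IV deduces the theorem for ergodic original and embedded chains, with the constant $\epsilon+3\sigma/2$ of [13] improved to $\epsilon+\sigma/2$. Section V examines the ergodicity conditions and is not needed for that proof.

Apart from elementary facts on finite Markov chains, only two outside results are used. One is the contraction mapping principle. The other is that the powers of a finite ergodic stochastic matrix converge geometrically to the matrix whose rows equal its stationary distribution.

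## II. TIME AGGREGATION AND GREEDY POLICIES

### A. The Original MDP and the Embedded Chain

The model is that of [3], [13]. The finite state space is split into a nonempty set $\mathcal S_1$, where each state has finitely many actions, and a set $\mathcal S_2$, where there is no choice. Let $\mathcal E$ be the finite set of stationary deterministic policies. A policy $\mathcal L\in\mathcal E$ has transition matrix and cost vector

$$
P^{\mathcal L}=\begin{bmatrix}P_{11}^{\mathcal L}&P_{12}^{\mathcal L}\\ P_{21}&P_{22}\end{bmatrix},\qquad
f^{\mathcal L}=\begin{bmatrix}f_1^{\mathcal L}\\ f_2\end{bmatrix}.
$$

Vector inequalities are componentwise, $e$ is a column of ones, and $sp(v)=\max v-\min v$. *Ergodic* means irreducible and aperiodic.

*Assumption E1:* Every $P^{\mathcal L}$ is ergodic.

This assumption is in force throughout. Let $\pi^{\mathcal L}$ be the stationary distribution of $P^{\mathcal L}$. The average cost is $\eta^{\mathcal L}=\pi^{\mathcal L}f^{\mathcal L}$, and its minimum $\eta^*$ is attained by a policy $\mathcal L^*$.

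Put $N^{\mathcal L}=P_{12}^{\mathcal L}(I-P_{22})^{-1}$ and

$$
\tilde P^{\mathcal L}=P_{11}^{\mathcal L}+N^{\mathcal L}P_{21},\qquad
H_f^{\mathcal L}=f_1^{\mathcal L}+N^{\mathcal L}f_2,\qquad
H_1^{\mathcal L}=e+N^{\mathcal L}e. \tag{1}
$$

These are the transition matrix of the chain embedded at the visits to $\mathcal S_1$, and the expected cost and time from one visit to the next. Row $i$ of each depends only on the action at $i$. Fix constants $1\le B_l\le B_u$ such that $B_le\le H_1^{\mathcal L}\le B_ue$ for all $\mathcal L$.

*Assumption E2:* Every $\tilde P^{\mathcal L}$ is ergodic.

In [13, Section II-A], E2 is presented as a consequence of E1, and the termination proof there relies on it. It is listed separately here because that implication can fail (Section V-B).

### B. Properties of Greedy Policies

For a real $\delta$ and a vector $g$ on $\mathcal S_1$, define

$$
T_\delta g=\min_{\mathcal L\in\mathcal E}\left\{H_f^{\mathcal L}-\delta H_1^{\mathcal L}+\tilde P^{\mathcal L}g\right\}. \tag{2}
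$$

Since actions are chosen state by state, some policy attains the minimum in all components at once. Such a policy is called *greedy* at $g$.

Let $w^{\mathcal L}$ be the restriction of $\pi^{\mathcal L}$ to $\mathcal S_1$, *not* renormalized. The stationarity equations on $\mathcal S_2$ give $\pi^{\mathcal L}=(w^{\mathcal L},\,w^{\mathcal L}N^{\mathcal L})$. Hence, by (1),

$$
w^{\mathcal L}\tilde P^{\mathcal L}=w^{\mathcal L},\qquad
w^{\mathcal L}H_f^{\mathcal L}=\eta^{\mathcal L},\qquad
w^{\mathcal L}H_1^{\mathcal L}=1. \tag{3}
$$

For all $g$ and $\delta$, this yields the averaging identity

$$
w^{\mathcal L}\left(H_f^{\mathcal L}-\delta H_1^{\mathcal L}+\tilde P^{\mathcal L}g-g\right)=\eta^{\mathcal L}-\delta. \tag{4}
$$

*Lemma 1:* Let $\phi$ be greedy at $g$, and suppose that every entry of $d=T_\delta g-g$ is within $\sigma/2$ of a number $c$. Then $\eta^*-\delta$ and $\eta^\phi-\delta$ both belong to the interval

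$$
J(c)=\left\{\,y/b:\ |y-c|\le\sigma/2,\ \ B_l\le b\le B_u\,\right\}.
$$

*Proof:* By (2) and (4),

$$
w^{\mathcal L^*}d\ \le\ \eta^*-\delta\ \le\ \eta^\phi-\delta\ =\ w^\phi d. \tag{5}
$$

For any policy, $w^{\mathcal L}d=y/b$, where $b=1/(w^{\mathcal L}e)$ and $y$ is a weighted average of the entries of $d$. The last equality in (3) gives $B_l\le b\le B_u$. Thus both ends of (5) lie in $J(c)$. This set is a continuous image of a rectangle, hence an interval, so it also contains the middle terms. □

## III. VALUE ITERATION WITH A FIXED PARAMETER

The next lemma is classical [5], [9], [12]. It is proved here so that no part of the termination argument rests on a citation. The proof combines Blackwell's vanishing discount argument [2] with the standard comparison (8), which appears, for example, in [7].

*Lemma 2:* Assume E2 and fix $\delta$. If $g_0$ is arbitrary and $g_{m+1}=T_\delta g_m$, then $sp(g_{m+1}-g_m)\to0$.

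*Proof:* Write $T=T_\delta$. If $\phi$ is greedy at $u$ and $\psi$ is greedy at $v$, then (2) gives

$$
\tilde P^\phi(u-v)\le Tu-Tv\le\tilde P^\psi(u-v). \tag{6}
$$

In particular, $T$ is nonexpansive in the maximum norm and commutes with adding multiples of $e$.

We first find a vector that $T$ merely translates. For $0<\gamma<1$, the contraction $v\mapsto T(\gamma v)$ has a fixed point $v_\gamma$. Since $\mathcal E$ is finite, one policy $\psi$ is greedy at $\gamma v_\gamma$ along a sequence $\gamma\uparrow1$. Put $r=H_f^\psi-\delta H_1^\psi$ and $P=\tilde P^\psi$. Let $\mu$ be the stationary distribution of $P$, and put $\lambda=\mu r$. Along the sequence, $T(\gamma v_\gamma)=r+\gamma Pv_\gamma=v_\gamma$. Therefore the vector

$$
h_\gamma=v_\gamma-\frac{\lambda e}{1-\gamma}=\sum_{t\ge0}\gamma^t\left(P^tr-\lambda e\right)
$$

satisfies $T(\gamma h_\gamma)=r+\gamma Ph_\gamma=h_\gamma+\lambda e$. Since $P^tr\to\lambda e$ geometrically, $h_\gamma$ has a limit $h$, and

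$$
Th=r+Ph=h+\lambda e. \tag{7}
$$

Now put $x_m=g_m-h-m\lambda e$, and let $Q_m$ be the embedded matrix of a policy greedy at $g_m$. By (7), inequality (6) with $u=g_m$ and $v=h+m\lambda e$ reads

$$
Q_mx_m\le x_{m+1}\le Px_m. \tag{8}
$$

So $\min x_m$ is nondecreasing, and $\max x_m$ is nonincreasing with a finite limit $M$. Iterating the upper bound gives $M\le\max x_{m+k}\le\max P^kx_m$. Letting $k\to\infty$ yields $M\le\mu x_m$. Hence, for each state $j$,

$$
0\le\mu(j)\left(\max x_m-x_m(j)\right)\le\max x_m-\mu x_m\le\max x_m-M\longrightarrow0. \tag{9}
$$

Every $\mu(j)$ is positive, so $x_m\to Me$. Thus $g_{m+1}-g_m\to\lambda e$. □

## IV. INCREMENTAL VALUE ITERATION

In the notation (2), Algorithm 2 of [13] takes the following form.

**Algorithm 1 (Incremental Value Iteration [13])**

1) Take any vector $g_0$, any real $\delta_0$, and tolerances $\epsilon>\sigma>0$. Start with $m=n=0$.
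2) Compute $g_{m+1}=T_{\delta_n}g_m$ and $d=g_{m+1}-g_m$.
3) If $sp(d)>\sigma$, increase $m$ by one and go to step 2).
4) Put $c=(\max d+\min d)/2$. If $|c|>\epsilon$, make the *update* $\delta_{n+1}=\delta_n+c/B_u$, increase $m$ and $n$ by one, and go to step 2).
5) Stop and return a policy $\phi^*$ that is greedy at $g_m$ for $\delta_n$.

*Theorem 1 (cf. [13, Theorem 3]):* Assume E1, and put

$$
\rho=\frac{\sigma}{2\epsilon-\sigma}<1,\qquad
\beta=\max\left\{\rho,\ 1-\frac{B_l}{B_u}(1-\rho)\right\}<1.
$$

a) Every update satisfies $|\delta_{n+1}-\eta^*|\le\beta\,|\delta_n-\eta^*|$.

b) There are only finitely many updates. Under E2, the algorithm stops after finitely many steps.

c) Any returned policy satisfies $\eta^{\phi^*}\le\eta^*+(\epsilon+\sigma/2)/B_l$.

*Proof:* Whenever step 4) is reached, all entries of $d$ are within $\sigma/2$ of $c$, so Lemma 1 applies.

a) By Lemma 1, $\eta^*-\delta_n=y/b$ with $|y-c|\le\sigma/2$ and $B_l\le b\le B_u$. At an update $|c|>\epsilon$, so $|y|>\epsilon-\sigma/2$ and $|c/y-1|\le\rho$. Now

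$$
\eta^*-\delta_{n+1}=\frac yb-\frac c{B_u}=(\eta^*-\delta_n)\left(1-\frac b{B_u}\cdot\frac cy\right).
$$

The last factor lies between $-\rho$ and $1-(B_l/B_u)(1-\rho)$.

b) If $\delta_n$ is updated, then a) and the lower bound on $|y|$ give

$$
\frac{\epsilon-\sigma/2}{B_u}<|\eta^*-\delta_n|\le\beta^n|\eta^*-\delta_0|.
$$

This bounds $n$. In an infinite run, the parameter would therefore be constant from some point on, and step 4) would never be reached again. Under E2 this contradicts Lemma 2.

c) By Lemma 1, $\eta^{\phi^*}-\eta^*$ is at most the length of $J(c)$, and

$$
J(c)\subseteq\frac1{B_l}\Big[\min\{c-\sigma/2,\,0\},\ \max\{c+\sigma/2,\,0\}\Big].
$$

The right side has length $\max\{\sigma,\,|c|+\sigma/2\}/B_l$. At termination $|c|\le\epsilon$, so this is at most $(\epsilon+\sigma/2)/B_l$. □

## V. THE ERGODICITY CONDITIONS

### A. Transient States

Some authors call a chain ergodic if it has a single recurrent class, that class is aperiodic, and transient states may be present. The proof extends to this usage.

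*Proposition 1:* Theorem 1 remains true when E1 and E2 are read in this wider sense, provided that $\mathcal S_1$ is reachable from every state, so that (1) is defined.

*Proof:* The stationary distributions are still unique, and the matrix powers still converge geometrically. Positivity of a stationary distribution was used only after (9). That inequality now gives $x_m(j)\to M$ on the recurrent class $R$ of $P$.

Let $\ell=\liminf x_m$ componentwise, and let $C$ be the set of states where $\ell$ is smallest. For $i\in C$, take a subsequence along which $x_{m+1}(i)\to\ell(i)$ and $Q_m$ is a fixed matrix $Q$. Then (8) gives $\ell(i)\ge(Q\ell)(i)$, so row $i$ of $Q$ is supported on $C$. Thus every state in $C$ has an action that keeps the embedded chain in $C$.

If $C$ and $R$ were disjoint, a policy using these actions on $C$ and agreeing with $\psi$ on $R$ would have two disjoint closed sets, contrary to E2. Hence $\min\ell=M$. Since also $\max x_m\to M$, we again have $x_m\to Me$. □

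### B. Periodic Embedded Chains

Assumption E1 makes each $\tilde P^{\mathcal L}$ irreducible, but not necessarily aperiodic. For example, take $\mathcal S_1=\{1,2\}$, $\mathcal S_2=\{3\}$, and a single policy with

$$
P=\begin{bmatrix}0&1&0\\ 1/2&0&1/2\\ 1&0&0\end{bmatrix},\qquad\text{so that}\qquad
\tilde P=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
$$

The original chain is irreducible and has cycles of lengths 2 and 3, so it is ergodic. The embedded chain has period 2. By the next result, the termination claim of [13, Theorem 3] is false if it is read as assuming E1 alone.

*Proposition 2:* Suppose that the transition probabilities satisfy E1 but not E2, in the sense of Section II. For any $\epsilon>\sigma>0$, there are costs and initial values for which Algorithm 1 never stops.

*Proof:* Choose $\mathcal L$ with $\tilde P^{\mathcal L}$ periodic. Assign cost $0$ to the states in $\mathcal S_2$ and to the actions of $\mathcal L$, and cost $\sigma$ to all other actions. Then $T_0g=\tilde P^{\mathcal L}g$ whenever $0\le g\le\sigma e$.

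Take $\delta_0=0$, and let $g_0$ be $\sigma$ times the indicator of a cyclic class of $\tilde P^{\mathcal L}$. Each iteration moves this indicator to the preceding class. Hence $sp(g_{m+1}-g_m)=2\sigma$ for all $m$, and step 4) is never reached. □

Schweitzer's aperiodicity transformation [11] removes the obstacle. Replace $\tilde P^{\mathcal L}$ in (2) by $(I+\tilde P^{\mathcal L})/2$. These matrices are ergodic under E1 and still satisfy (3). All of Theorem 1, with the same proof and constants, therefore holds for the modified algorithm under E1 alone.

## VI. CONCLUDING REMARKS

The contraction factor, the bound on the number of updates, and the quality of the returned policy all follow from the inequalities (5). These hold for an arbitrary vector $g$, regardless of how it was computed. Ergodicity of the embedded chains is used only to ensure that the span test is eventually passed.

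The same proof applies to finite MDPs with fractional costs [10] whose transition matrices $\tilde P^{\mathcal L}$ are ergodic and whose denominator costs $H_1^{\mathcal L}$ have entries in $[B_l,B_u]$ with $B_l>0$. If $\tilde\pi^{\mathcal L}$ is the stationary distribution, then $w^{\mathcal L}=\tilde\pi^{\mathcal L}/(\tilde\pi^{\mathcal L}H_1^{\mathcal L})$ satisfies (3), with $\eta^{\mathcal L}$ equal to the fractional cost.
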